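# Restoring semidefiniteness with bounded residual growth for sectorial Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative refinement for the Lyapunov equation $AX+XA^T+W=0$, $W\succeq0$, produces indefinite approximations $ZYZ^T$ and then deletes their negative eigenvalues. For symmetric $A$ with condition number $\kappa$, this step can multiply the residual by about $\sqrt{\kappa/8}$. We show that the loss is avoidable. For any $Z$ with $r$ orthonormal columns, one Lyapunov equation of order at most $3r$ yields a semidefinite core $Y$. If $A$ is symmetric negative definite, the resulting Frobenius residual is at most $1+2\sqrt2$ times that of the best symmetric core. If the numerical range of $-A$ lies in a sector of half-angle $\omega<\pi/2$, the factor depends on $\omega$ alone. No Petrov–Galerkin condition $\Xi^TR\,\Xi=0$ on the residual $R$ gives such a guarantee on all subspaces. Some dependence on $\omega$ is necessary, and in the spectral norm the worst-case cost of semidefiniteness has exact order $\sec\omega$. As an application, we bound the residuals of the modified refinement without any assumption on the negative part of the iterates. The new step is analyzed in exact arithmetic.

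**Novelty statement.** For sectorial Lyapunov equations we construct, on an arbitrary subspace, an approximation that is both semidefinite and quasi-optimal in the residual. The constant does not depend on the condition number, the dimension, or the rank.

## 1 Introduction

We consider factored approximate solutions of the Lyapunov equation
$$
AX+XA^T+W=0,\qquad A\in\mathbb R^{n\times n},\quad W=LL^T,\quad L\in\mathbb R^{n\times m}. \tag{1.1}
$$
The matrix $A$ is Hurwitz, so the solution $X_\star$ is positive semidefinite (PSD). We write $\mathcal L(X)=AX+XA^T$ for the Lyapunov operator and $\mathcal R(X)=\mathcal L(X)+W$ for the residual.

Benner and Liu [2] analyze mixed-precision iterative refinement (IR) for (1.1). Each step adds an indefinite correction to the current approximation and removes the negative eigenvalues of the sum. We call this removal *clipping*. It is also used in [1], in restarted Krylov methods [7], and in IR for Riccati equations [15]. Clipping returns the nearest PSD matrix in the Frobenius norm [5], but IR is driven and stopped by the residual. In [2] the relative size $\eta_n$ of the removed part is assumed to be small, and it enters the bound on the limiting residual.

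Is this loss caused by clipping, or is it inherent in asking for a PSD approximation? To make the question precise, fix $Z\in\mathbb R^{n\times r}$ with orthonormal columns, and for $p\in\{F,2\}$ put
$$
\rho_p=\min_{Y=Y^T}\|\mathcal R(ZYZ^T)\|_p,\qquad 
\rho_p^+=\min_{Y\succeq0}\|\mathcal R(ZYZ^T)\|_p. \tag{1.2}
$$
We want to know how large $\rho^+_p/\rho_p$ can be, and how to find a good PSD core cheaply.

The answer depends on the numerical range. We call $A$ *dissipative* if $A+A^T\prec0$. We call it *$\omega$-sectorial*, with $0\le\omega<\pi/2$, if in addition
$$
|\operatorname{Im}v^*Av|\le\tan\omega\,|\operatorname{Re}v^*Av|\qquad\text{for all }v\in\mathbb C^n. \tag{1.3}
$$
The case $\omega=0$ is that of symmetric negative definite $A$. For Galerkin discretizations of a bounded coercive form, $\omega$ can be chosen independently of the mesh, whereas the condition number $\kappa=\|\mathcal L\|_F\|\mathcal L^{-1}\|_F$ typically grows.

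The closest earlier results are the following.

- Kressner, Lund, Massei, and Palitta [7, Lemma 2.1] show that clipping $X$ adds at most $2\|A\|_2\|X-X_\star\|$ to the residual norm. For symmetric $A$ this gives the factor $1+\kappa$.
- The Galerkin approximation is PSD for dissipative $A$. For symmetric $A$, its optimality in the energy norm [10] implies $\rho_F^+\le\sqrt\kappa\,\rho_F$.
- Minimal residual methods [6, 8] attain $\rho_F$ but may return an indefinite matrix. Palitta and Simoncini [10, sect. 5.1] therefore add a semidefiniteness constraint, which gives the optimization problem defining $\rho_F^+$.
- Lund and Palitta [9] modify the projected equation on a block Krylov space. Their approximation is PSD for dissipative $A$ and is often close to the minimal residual one in practice. Their comparison of the two methods involves spectral quantities.

We know of no earlier bound on $\rho_F^+/\rho_F$ that is independent of $\kappa$, even for symmetric $A$.

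In this paper we obtain such a bound from an explicit linear method. Table 1.1 collects the results. Section 2 constructs and analyzes the method. Section 3 gives lower bounds and treats matrices without a bound on the angle. Section 4 applies the method within IR, and Section 5 concludes.

**Table 1.1.** Bounds on the worst-case ratios over all dimensions, subspaces, and PSD matrices $W$.

| Class of $A$ | $\rho_F^+/\rho_F$ | $\rho_2^+/\rho_2$ |
|---|---|---|
| symmetric negative definite | between $\sqrt3$ and $1+2\sqrt2$ | at most $3$ |
| $\omega$-sectorial | between $\frac15\sqrt{\tan\omega}$ and $5\sqrt2\sec\omega$ | between $\frac15\tan\omega$ and $1+14\sec\omega$ |
| dissipative, $\operatorname{rank}[Z\ \ AZ]\le k$ | at most $\sqrt k$, sharp for even $k$ | not considered |
| Hurwitz | unbounded | unbounded |

Throughout, $\preceq$ is the Loewner order and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. For a linear map between matrix spaces, $\|\cdot\|_F$ is the norm induced by the Frobenius norm.

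## 2 Semidefinite solution updates

### 2.1 The existing update by clipping

Let $-A$ be symmetric positive definite with extreme eigenvalues $\beta>\alpha$ and corresponding unit eigenvectors $f_1,f_2$. Then $\kappa=\beta/\alpha$. The orthonormal vectors
$$
x=\frac{\sqrt\beta f_1-\sqrt\alpha f_2}{\sqrt{\alpha+\beta}},\qquad 
y=\frac{\sqrt\alpha f_1+\sqrt\beta f_2}{\sqrt{\alpha+\beta}}
$$
satisfy $-Ax=ax+by$ and $-Ay=bx+dy$, where
$$
a=\frac{\alpha^2+\beta^2}{\alpha+\beta},\qquad 
b=\frac{\sqrt{\alpha\beta}\,(\beta-\alpha)}{\alpha+\beta},\qquad 
d=\frac{2\alpha\beta}{\alpha+\beta}.
$$
With $W=2a\,xx^T$ we get
$$
\mathcal R(xx^T-yy^T)=2d\,yy^T,\qquad \mathcal R(xx^T)=-b\,(xy^T+yx^T). \tag{2.1}
$$
Clipping maps $xx^T-yy^T$ to $xx^T$, and the two residuals have Frobenius norms $2d$ and $\sqrt2\,b$. This proves the following.

**Proposition 2.1.** *For every symmetric negative definite $A$ with $\kappa>1$, there are a rank-one $W\succeq0$ and a symmetric $X$ for which clipping multiplies $\|\mathcal R(X)\|_F$ by $(\kappa-1)/\sqrt{8\kappa}$.*

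### 2.2 A new update

Let $A$ be dissipative, and take the polar decomposition
$$
-AZ=UD,\qquad U^TU=I_r,\qquad D=(Z^TA^TAZ)^{1/2}\succ0.
$$
Then $\mathcal R(ZYZ^T)=W-\mathcal T(Y)$, where
$$
\mathcal T(Y)=UDYZ^T+ZYDU^T. \tag{2.2}
$$
Let $V=[Z\ \ Z_\perp]\in\mathbb R^{n\times k}$, $k\le2r$, have orthonormal columns whose span contains the range of $AZ$. Put
$$
B=-V^TAV,\qquad \tilde Z=V^TZ,\qquad \tilde U=V^TU,\qquad G=\tilde Z-\tilde U.
$$
The matrices $\tilde Z$ and $\tilde U$ have orthonormal columns, so $\|G\|_2\le2$. Moreover, $B\tilde Z=\tilde UD$ and $B+B^T\succ0$. Define
$$
\mathcal B=\begin{bmatrix}B&0\\ G^TB&D\end{bmatrix},\qquad J=\begin{bmatrix}I_k\\ \tilde Z^T\end{bmatrix}. \tag{2.3}
$$
The eigenvalues of $\mathcal B$ are those of $B$ and $D$, so they have positive real parts. For a symmetric $R\in\mathbb R^{n\times n}$, write $\tilde R=V^TRV$. The equation
$$
\mathcal B\mathcal P+\mathcal P\mathcal B^T=J\tilde RJ^T \tag{2.4}
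$$
then has a unique solution, which is symmetric. We define $\Psi(R)$ to be the trailing $r\times r$ block of $\mathcal P$. The new approximation is $Z\Psi(W)Z^T$; see Fragment 2.1.

> **Fragment 2.1: Semidefinite core on a given subspace.**
> **Input:** dissipative $A$, the factor $L$, and $Z$ with orthonormal columns.
> **Output:** $Y=\Psi(LL^T)$.
>
> 1. Extend $Z$ to an orthonormal basis $V$ of the range of $[Z\ \ AZ]$.
> 2. Form $B=-V^TAV$ and compute the polar decomposition $B(:,1{:}r)=\tilde UD$.
> 3. Form $\mathcal B$ and $J$ by (2.3), and solve (2.4) with $\tilde R=(V^TL)(V^TL)^T$.
> 4. Return the trailing $r\times r$ block of $\mathcal P$.

The fragment needs products of $A$ with at most $2r$ vectors and $O(nr(r+m))$ further flops. It solves no linear system with $A$. If Hammarling's method [4] is used on Line 3, the core is obtained in Cholesky-type factored form.

The construction has a dynamical meaning. The system with matrices $(-\mathcal B,J)$ and input $f$ can be written as
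$$
\dot u+Bu=f,\qquad \dot x+Dx=\tilde Z^T\dot u+\tilde U^TBu.
$$
Started from rest, the second equation recovers $x$ whenever $u=\tilde Zx$. It reads $\dot u$ through $\tilde Z$ and $Bu$ through $\tilde U$, and both of these matrices have norm one. This is why no condition number appears below.

### 2.3 Residual analysis in the Frobenius norm

**Assumptions and notation.** In the rest of this section $A$ is $\omega$-sectorial. The compression $B$ inherits (1.3), so $|\operatorname{Im}v^*Bv|\le\sin\omega\,\|v\|_2\|Bv\|_2$. Expanding the square on the left gives
$$
\|(B+i\tau I)v\|_2^2\ge(1-\sin\omega)\bigl(\|Bv\|_2^2+\tau^2\|v\|_2^2\bigr),\qquad \tau\in\mathbb R,\ v\in\mathbb C^k. \tag{2.5}
$$
We set
$$
c_0=1+2\sqrt2,\qquad c_\omega=\sqrt2+\frac4{\sqrt{1-\sin\omega}}\quad(\omega>0). \tag{2.6}
$$
Since $1-\sin\omega\ge\frac12\cos^2\omega$, we have $c_\omega\le5\sqrt2\sec\omega$.

**Positivity and exactness.** The map $\Psi$ is linear. From $\mathcal P=\int_0^\infty e^{-t\mathcal B}J\tilde RJ^Te^{-t\mathcal B^T}dt$ we obtain
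$$
R\succeq0\quad\Longrightarrow\quad\Psi(R)\succeq0. \tag{2.7}
$$
Since $\tilde U^TB\tilde Z=D$, block multiplication gives
$$
J\tilde Z=\begin{bmatrix}\tilde Z\\ I_r\end{bmatrix},\qquad \mathcal BJ\tilde Z=JB\tilde Z.
$$
If $R=\mathcal T(Y)$, then $\tilde R=B\tilde ZY\tilde Z^T+\tilde ZY\tilde Z^TB^T$. Hence $(J\tilde Z)Y(J\tilde Z)^T$ solves (2.4), and
$$
\Psi(\mathcal T(Y))=Y\qquad\text{for all symmetric }Y. \tag{2.8}
$$

**Cancellation in the Lyapunov operator.** We next show that, for every $P\in\mathbb R^{k\times k}$,
$$
\|BP\|_F^2+\|PB^T\|_F^2\le\frac{\|BP+PB^T\|_F^2}{1-\sin\omega}. \tag{2.9}
$$
The argument combines de Simon's Fourier proof of maximal regularity [3] with a standard isometry from dilation theory [11].

Let $F=(B+B^T)^{1/2}$. Then $\int_0^\infty e^{-tB^T}F^2e^{-tB}dt=I$, and therefore
$$
\int_0^\infty\|Me^{-tB^T}F\|_F^2\,dt=\|M\|_F^2\qquad\text{for all }M\in\mathbb R^{k\times k}.
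$$
Define $u(t)=Pe^{-tB^T}F$ for $t\ge0$ and $u(t)=e^{tB}PF$ for $t<0$. This function is continuous and piecewise smooth, and both $u$ and $\dot u$ decay exponentially. The function $Bu-\dot u$ vanishes for $t<0$ and equals $(BP+PB^T)e^{-tB^T}F$ for $t>0$. Plancherel's theorem and (2.5), applied to each column, give
$$
\|BP+PB^T\|_F^2=\int_{\mathbb R}\|Bu-\dot u\|_F^2\,dt\ge(1-\sin\omega)\int_{\mathbb R}\bigl(\|Bu\|_F^2+\|\dot u\|_F^2\bigr)dt.
$$
The part of the last integral over $t>0$ equals $\|BP\|_F^2+\|PB^T\|_F^2$. This proves (2.9).

**The block equations.** Let $R$ be symmetric, possibly indefinite, and write $\mathcal P=\left[\begin{smallmatrix}P&C^T\\ C&Y\end{smallmatrix}\right]$ with $Y=\Psi(R)$. Equation (2.4) reads
$$
BP+PB^T=\tilde R, \tag{2.10a}
$$
$$
DC+CB^T=\tilde Z^T\tilde R-G^TBP=:S, \tag{2.10b}
$$
$$
DY+YD=\tilde Z^T\tilde R\tilde Z-CB^TG-G^TBC^T. \tag{2.10c}
$$
By (2.10a) we have $S=\tilde Z^TPB^T+\tilde U^TBP$. So (2.9) gives
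$$
\|S\|_F\le\|PB^T\|_F+\|BP\|_F\le\sqrt{\frac2{1-\sin\omega}}\,\|R\|_F.
$$
Put $S'=DC-CB^T$. Since $\langle DC,CB^T\rangle=\frac12\langle C^TDC,B+B^T\rangle\ge0$, we have $\|S'\|_F\le\|S\|_F$.

From (2.10a) and the definition of $S$,
$$
SG+G^TS^T=\tilde Z^T\tilde RG+G^T\tilde R\tilde Z-G^T\tilde RG=\tilde Z^T\tilde R\tilde Z-\tilde U^T\tilde R\tilde U.
$$
Substituting $CB^T=\frac12(S-S')$ into (2.10c) now yields
$$
DY+YD=\tfrac12\bigl(\tilde Z^T\tilde R\tilde Z+\tilde U^T\tilde R\tilde U\bigr)+\tfrac12\bigl(S'G+G^TS'^T\bigr).
$$
As $\|G\|_2\le2$, we conclude that
$$
\|DY+YD\|_F\le\Bigl(1+\frac{2\sqrt2}{\sqrt{1-\sin\omega}}\Bigr)\|R\|_F. \tag{2.11}
$$

**Residual bound.** With $H=-Z^TAZ=Z^TUD$, we have
$$
\begin{aligned}
\|\mathcal T(Y)\|_F^2&=2\|DY\|_F^2+2\operatorname{tr}(HYHY),\\
\|DY+YD\|_F^2&=2\|DY\|_F^2+2\operatorname{tr}(DYDY).
\end{aligned}
$$
The last trace is nonnegative. By (2.2), it follows that $\|\mathcal T(Y)\|_F\le2\|DY\|_F\le\sqrt2\,\|DY+YD\|_F$.

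If $A$ is symmetric, the factor $\sqrt2$ can be dropped. In that case $H\succ0$ and $H^2=H^TH\preceq D^2$, so $H\preceq D$ by monotonicity of the square root. Hence
$$
\operatorname{tr}(DYDY)-\operatorname{tr}(HYHY)=\operatorname{tr}\bigl((D-H)\,Y(D+H)Y\bigr)\ge0.
$$
In both cases, (2.11) gives $\|\mathcal T\Psi\|_F\le c_\omega$ on the Hilbert space of symmetric matrices.

By (2.8), $\mathcal T\Psi$ is a nonzero projection. Every nonzero projection $\Pi$ on a Hilbert space satisfies $\|I-\Pi\|\le\|\Pi\|$; see [12], and [14] for the use of this fact in quasi-optimality estimates. For any symmetric $Y_0$, (2.8) also gives
$$
W-\mathcal T\Psi(W)=(I-\mathcal T\Psi)\bigl(W-\mathcal T(Y_0)\bigr).
$$
Taking norms and recalling (2.7), we have proved our main result.

**Theorem 2.2.** *Let $A$ be $\omega$-sectorial, let $W\succeq0$, and let $Z$ have orthonormal columns. Then $\Psi(W)\succeq0$ and*
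$$
\|\mathcal R(Z\Psi(W)Z^T)\|_F\le c_\omega\min_{Y=Y^T}\|\mathcal R(ZYZ^T)\|_F,
$$
*with $c_\omega$ given by (2.6). For symmetric negative definite $A$ the factor is $1+2\sqrt2<3.83$.*

No relation between $Z$, $A$, and $W$ is required. This matters in IR, where the subspace is shaped by truncation and by the errors of a low-precision solver.

### 2.4 Adaptation of the analysis to the spectral norm

In the spectral norm it suffices to shift the given core by a multiple of $D^{-1}$. The map $\Psi$ is needed only in the proof. Let $Y$ be symmetric and $R=\mathcal R(ZYZ^T)$. By (2.7) and (2.8),
$$
Y=\Psi(W)-\Psi(R)\succeq-\|R\|_2\,\Psi(I). \tag{2.12}
$$
We show that
$$
\Psi(I)\preceq\mu_\omega D^{-1},\qquad \mu_\omega=\min\Bigl\{\frac1{1-\sin\omega},\ 7\sec\omega\Bigr\}. \tag{2.13}
$$

**The first bound.** Plancherel's theorem gives $\Psi(I)=\frac1{2\pi}\int_{\mathbb R}\Gamma(i\tau)\Gamma(i\tau)^*d\tau$, where
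$$
\Gamma(s)=[0\ \ I_r](sI+\mathcal B)^{-1}J=(sI+D)^{-1}(s\tilde Z^T+\tilde U^TB)(sI+B)^{-1}.
$$
By (2.5), the product of the last two factors has squared norm at most $2/(1-\sin\omega)$ on the imaginary axis. Since $\frac1{2\pi}\int_{\mathbb R}(\tau^2I+D^2)^{-1}d\tau=\frac12D^{-1}$, the first bound in (2.13) follows.

**The second bound.** Fix $y\in\mathbb R^r$ and put
$$
q=y^TD^{-1}y,\qquad h(s)=(sI+D)^{-1}y,\qquad g(s)=Gh(s),\qquad w(s)=(sI+B^T)^{-1}g(s).
$$
Then $\Gamma(s)^Ty=\tilde Uh(s)+s\,w(s)$. Diagonalizing $D$ shows that
$$
\int_0^\infty\|h(te^{i\theta})\|_2^2\,dt=\frac{\theta}{\sin\theta}\,q,\qquad 0<|\theta|<\pi. \tag{2.14}
$$
At $s=i\tau$ with $\tau>0$ we have $w^*g=i\tau\|w\|_2^2+w^*B^Tw$. The sector condition gives $\operatorname{Im}(e^{i\omega}w^*B^Tw)\ge0$, and so $\operatorname{Im}(e^{i\omega}w^*g)\ge\tau\cos\omega\,\|w\|_2^2$. We multiply by $\tau$, integrate, and use $g(i\tau)^*=g(-i\tau)^T$ to obtain
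$$
\cos\omega\int_0^\infty\tau^2\|w(i\tau)\|_2^2\,d\tau\le\Bigl|\int_0^{i\infty}s\,g(-s)^Tw(s)\,ds\Bigr|.
$$
The integrand on the right is rational, is $O(|s|^{-2})$ at infinity, and has no poles in the closed sector $\pi/4\le\arg s\le\pi/2$. We may therefore integrate along the ray $\arg s=\pi/4$ instead. On this ray, $\|s(sI+B^T)^{-1}\|_2\le|s|/\operatorname{Re}s=\sqrt2$. By the Cauchy–Schwarz inequality, (2.14), and $\|G\|_2\le2$, the right-hand side is at most
$$
4\sqrt2\,\Bigl(\frac{\pi\sqrt2}4\cdot\frac{3\pi\sqrt2}4\Bigr)^{1/2}q=2\sqrt3\,\pi q.
$$
The triangle inequality in $L^2$ and (2.14) with $\theta=\pi/2$ now give
$$
y^T\Psi(I)y=\frac1\pi\int_0^\infty\|\Gamma(i\tau)^Ty\|_2^2\,d\tau\le\Bigl(\sqrt{\tfrac12}+\sqrt{2\sqrt3\sec\omega}\Bigr)^2q\le7q\sec\omega.
$$
This proves (2.13).

Finally, $\mathcal T(D^{-1})=UZ^T+ZU^T$ has spectral norm at most $2$. Together with (2.12) and (2.13), this gives the following result.

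**Theorem 2.3.** *Let $A$ be $\omega$-sectorial, let $W\succeq0$, and let $Z$ have orthonormal columns. For symmetric $Y$, put*
$$
Y'=Y+\mu_\omega\,\|\mathcal R(ZYZ^T)\|_2\,(Z^TA^TAZ)^{-1/2}.
$$
*Then $Y'\succeq0$ and $\|\mathcal R(ZY'Z^T)\|_2\le(1+2\mu_\omega)\|\mathcal R(ZYZ^T)\|_2$. The factor is at most $1+14\sec\omega$, and it equals $3$ for symmetric $A$.*

## 3 Lower bounds and the role of the sector

The quantities (1.2) depend only on the range of $Z$, so we may use a nonorthogonal basis $Z_0$. In Sections 3.1 and 3.2 we take $n=r+1$ and
$$
E_0=[e_1\ \cdots\ e_r],\qquad E_1=[e_2\ \cdots\ e_{r+1}].
$$

### 3.1 Symmetric coefficients and Petrov–Galerkin conditions

One might hope to replace (2.4) by a projected equation of order $r$, that is, by a condition
$$
\Xi^T\mathcal R(X)\,\Xi=0,\qquad \Xi\in\mathbb R^{n\times r},\quad\operatorname{rank}\Xi=r. \tag{3.1}
$$
The Galerkin method has $\Xi=Z$, and the pseudo-minimal residual method of [9] has $\Xi=AZ$. The following example excludes a uniform constant for every choice of $\Xi$.

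Fix $r$ and let $\varepsilon\to0^+$. Constants in $O(\cdot)$ may depend on $r$. Take
$$
A=-\operatorname{diag}(\varepsilon^{-1},\varepsilon^{-3},\dots,\varepsilon^{-2r-1}),\qquad Z_0=E_0+\varepsilon E_1,\qquad W=(Z_0\sigma)(Z_0\sigma)^T,
$$
where $\sigma_j=(-1)^j$. Then $-AZ_0=(E_1+\varepsilon E_0)\Sigma$ with $\Sigma=\operatorname{diag}(\varepsilon^{-2},\varepsilon^{-4},\dots,\varepsilon^{-2r})$.

Let $X=Z_0MZ_0^T$ with $M$ symmetric, and let $\Lambda$ be the lower triangular part of $\Sigma M$, including the diagonal. Symmetry of $M$ gives $\|\Sigma M-\Lambda\|_F\le\varepsilon^2\|\Lambda\|_F$. As $M$ varies, $N=E_1\Lambda E_0^T$ runs through all strictly lower triangular matrices of order $n$, and $N_{j+1,j}=\varepsilon^{-2j}M_{jj}$. With $w_0=E_0\sigma$,
$$
\mathcal R(X)=w_0w_0^T-N-N^T+O\bigl(\varepsilon(1+\|N\|_F)\bigr). \tag{3.2}
$$
Choosing $N$ as the strictly lower triangular part of $w_0w_0^T$ shows that $\rho_F\le\sqrt r+O(\varepsilon)$.

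Since $\sqrt{3r-2}\le r$, it suffices to prove the two lower bounds below for $X$ with $\|\mathcal R(X)\|_F\le r$. For such $X$, (3.2) gives $\|N\|_F=O(1)$, and the diagonal of $\mathcal R(X)$ is $(1,\dots,1,0)+O(\varepsilon)$.

- If $X\succeq0$, then $N_{j+1,j}\ge0$. The first $r-1$ subdiagonal entries of $\mathcal R(X)$ are therefore at most $-1+O(\varepsilon)$. Hence $\|\mathcal R(X)\|_F^2\ge r+2(r-1)-O(\varepsilon)$.
- If (3.1) holds and $v$ is a unit vector orthogonal to the range of $\Xi$, then $\operatorname{tr}\mathcal R(X)=v^T\mathcal R(X)v$. Hence $\|\mathcal R(X)\|_F\ge r-O(\varepsilon)$.

**Theorem 3.1.** *In this example $\rho_F\le\sqrt r+O(\varepsilon)$ and $\rho_F^+\ge\sqrt{3r-2}-O(\varepsilon)$. Every symmetric $X$ with range in that of $Z_0$ that satisfies a condition (3.1) has $\|\mathcal R(X)\|_F\ge r-O(\varepsilon)$. Thus, for symmetric negative definite $A$ and general subspaces, no PSD method has a uniform factor below $\sqrt3$, and every method of the form (3.1) has worst-case factor at least $\sqrt r$.*

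### 3.2 Dependence on the angle

Let $n$ be even, and define the orthogonal matrix $Q$ by $QE_0=E_1$ and $Qe_n=-e_1$. Since $Q^n=-I$, neither $1$ nor $-1$ is an eigenvalue of $Q$. So $K=(I-Q)(I+Q)^{-1}$ is skew-symmetric and nonsingular. For $0<\omega<\pi/2$, put
$$
\delta=\cot\omega,\qquad |K|=(K^TK)^{1/2},\qquad A=-K-\delta|K|,\qquad Z_0=E_0+E_1.
$$
The matrix $-A$ is normal and its eigenvalues have arguments $\pm\omega$, so $A$ is $\omega$-sectorial. Also $KZ_0=E_0-E_1$, which gives $\bigl\||K|Z_0\bigr\|_2\le2$.

Let $v$ be a unit vector orthogonal to the $n-1$ columns of $(I-A)Z_0=2E_0+\delta|K|Z_0$, and set $W=vv^T$. Then $\|E_0^Tv\|_2\le\delta$, so $W-e_ne_n^T$ has spectral norm at most $\delta$ and Frobenius norm at most $\sqrt2\,\delta$.

If $X=Z_0MZ_0^T\succeq0$, then $v^TAX=v^TX$, and so
$$
v^T\mathcal R(X)v=1+2v^TXv\ge1.
$$
Thus $\rho_F^+\ge1$ and $\rho_2^+\ge1$.

Now take $M=-\frac1{2n}\operatorname{diag}(1,2,\dots,n-1)$. Then
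$$
KX+XK^T=2(E_0ME_0^T-E_1ME_1^T)=e_ne_n^T-\tfrac1nI,
$$
and therefore
$$
\mathcal R(X)=\tfrac1nI+(W-e_ne_n^T)-\delta\bigl(|K|X+X|K|\bigr).
$$
The last term has norm at most $8\delta\|M\|_p$, where $\|M\|_F\le\sqrt{n/12}$ and $\|M\|_2\le\frac12$. It follows that
$$
\rho_F\le\frac{1+4n\cot\omega}{\sqrt n},\qquad \rho_2\le\frac{1+5n\cot\omega}{n}. \tag{3.3}
$$
For the spectral norm we let $n\to\infty$. For the Frobenius norm and $\tan\omega\ge2$, we choose an even $n$ in $[\frac12\tan\omega,\tan\omega]$, which gives $\rho_F\le5/\sqrt{\tan\omega}$. For $\tan\omega<2$ the Frobenius bound below is trivial.

**Theorem 3.2.** *Over all $\omega$-sectorial problems, and already over those with normal $A$,*
$$
\sup\frac{\rho_F^+}{\rho_F}\ge\frac{\sqrt{\tan\omega}}5,\qquad \sup\frac{\rho_2^+}{\rho_2}\ge\frac{\tan\omega}5.
$$
*In particular, the order $\sec\omega$ in Theorem 2.3 is optimal.*

### 3.3 Coefficients without a bound on the angle

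For dissipative $A$ there is still a bound in terms of $k=\operatorname{rank}[Z\ \ AZ]$. It follows from Willems' observation that an optimal cost is the largest solution of a dissipation inequality [13].

We use the notation of Section 2.2. Let $Y$ be symmetric and $R=\mathcal R(ZYZ^T)$. Split $\tilde R=R_+-R_-$ into its positive and negative spectral parts, and put $\Omega=R_++\varepsilon I$ with $\varepsilon>0$. Write $\tilde{\mathcal T}(N)=V^T\mathcal T(N)V$, and partition $B\tilde Z=\left[\begin{smallmatrix}B_1\\ B_2\end{smallmatrix}\right]$ with $B_1$ of order $r$. Consider the problem of minimizing, over the input $v$,
$$
\int_0^\infty z^T\Omega z\,dt,\qquad z=\begin{bmatrix}y\\ v\end{bmatrix},\qquad \dot y=-B_1^Ty-B_2^Tv.
$$
The matrix $-B_1^T$ is Hurwitz and $\Omega\succ0$. By standard linear-quadratic theory, the minimum is $y(0)^TNy(0)$ for some $N\succeq0$, and the optimal state tends to zero.

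Along any trajectory, $z^T\tilde{\mathcal T}(N')z=-\frac d{dt}\,y^TN'y$ for every symmetric $N'$. The principle of optimality therefore gives $\tilde{\mathcal T}(N)\preceq\Omega$. Conversely, if $\tilde{\mathcal T}(N')\preceq\Omega$, then integration along the optimal trajectory gives $N'\preceq N$. This applies to $N'=-Y$, because $\tilde{\mathcal T}(-Y)=\tilde R-V^TWV\preceq\Omega$. Hence $Y+N\succeq0$.

The compressed residual of the core $Y+N$ is the difference of the PSD matrices $\Omega-\tilde{\mathcal T}(N)$ and $R_-+\varepsilon I$. The Frobenius norm of the first is at most its trace. This trace is at most $\operatorname{tr}\Omega$, since $\operatorname{tr}\tilde{\mathcal T}(N)=\langle B_1+B_1^T,N\rangle\ge0$. So the compressed residual has squared Frobenius norm at most $(\operatorname{tr}\Omega)^2+\|R_-+\varepsilon I\|_F^2$. As $\varepsilon\to0$, this bound tends to
$$
(\operatorname{tr}R_+)^2+\|R_-\|_F^2\le k\|\tilde R\|_F^2.
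$$
The remaining part of the squared residual norm, $\|R\|_F^2-\|\tilde R\|_F^2$, does not depend on the core. Thus $\rho_F^+\le\sqrt k\,\rho_F$. Letting $\omega\to\pi/2$ in (3.3) with $n=k$ shows that the factor is sharp for even $k$.

Without dissipativity no bound remains. Take
$$
A=\begin{bmatrix}1&-3/\varepsilon\\ \varepsilon&-2\end{bmatrix},\qquad Z=e_1,\qquad W=2e_1e_1^T.
$$
The matrix $A$ has trace $-1$ and determinant $1$, so it is Hurwitz. The core $Y=-1$ gives a residual of norm at most $\sqrt2\,\varepsilon$. Every $Y\ge0$ gives a residual whose $(1,1)$ entry is at least $2$.

**Theorem 3.3.** *If $A$ is dissipative, $W\succeq0$, and $\operatorname{rank}[Z\ \ AZ]\le k$, then $\rho_F^+\le\sqrt k\,\rho_F$. For even $k$ the factor cannot be reduced. For general Hurwitz $A$, both ratios $\rho_p^+/\rho_p$ are unbounded already when $n=2$ and $r=1$.*

## 4 Use within iterative refinement

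### 4.1 Residual reduction

Let $X_i$ be the current iterate and $\Delta_i$ the computed correction. The solution updates of [2, Fragments 2.2 and 2.5] compute a matrix $Z_i$ with $r_i$ orthonormal columns whose range contains that of $X_i+\Delta_i$. We keep this step and replace clipping by Fragment 2.1:
$$
X_{i+1}=Z_i\Psi_i(W)Z_i^T-\Theta_i. \tag{4.1}
$$
Here $\Psi_i$ is the map belonging to $Z_i$. The matrix $\Theta_i$ is the part removed by discarding eigenvalues below $\eta_s$ times the largest one, where $0\le\eta_s<1$. So $X_{i+1}\succeq0$ and $\|\Theta_i\|_F\le\sqrt{r_i}\,\eta_s\|X_{i+1}\|_F$.

Of the correction we assume only that
$$
\|\mathcal R(X_i+\Delta_i)\|_F\le\phi\,\|\mathcal R(X_i)\|_F+\zeta. \tag{4.2}
$$
The constants $\phi$ and $\zeta$ account for the inner solver and for errors in forming and truncating the residual. Since $X_i+\Delta_i$ is a competitor in the minimum of Theorem 2.2, we obtain the following result.

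**Theorem 4.1.** *Let $A$ be $\omega$-sectorial, let (4.2) hold for all $i$, and let (4.1) be evaluated exactly. Put $\xi_i=c_\omega\zeta+\sqrt{r_i}\,\eta_s\|\mathcal L\|_F\|X_{i+1}\|_F$. Then*
$$
\|\mathcal R(X_{i+1})\|_F\le c_\omega\phi\,\|\mathcal R(X_i)\|_F+\xi_i.
$$
*If $c_\omega\phi<1$, then $\limsup_i\|\mathcal R(X_i)\|_F\le\sup_i\xi_i/(1-c_\omega\phi)$.*

In contrast to [2, Thm. 2.1], the negative part of $X_i+\Delta_i$ appears neither in the assumptions nor in the bound. With clipping, no threshold on $\phi$ that is independent of $\kappa$ gives this conclusion. Indeed, in (2.1) the iterate $xx^T$ and the correction $-yy^T$ satisfy (4.2) with $\zeta=0$ and $\phi=\sqrt{8\kappa}/(\kappa-1)$, and clipping returns $xx^T$ again.

### 4.2 Specialization to Cholesky-type IR

The Cholesky-type scheme of [1, 2] splits $\mathcal R(X_i)=R^+-R^-$ spectrally and uses $\Delta_i=X^+-X^-$. Let $A$ be symmetric negative definite, and suppose that the two inner solves return PSD matrices with
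$$
\|\mathcal L(X^\pm)+R^\pm\|_F\le u_s\|\mathcal L\|_F\|X^\pm\|_F. \tag{4.3}
$$
Denote the left-hand side by $e^\pm$. Since $\|X^\pm\|_F\le\|\mathcal L^{-1}\|_F(\|R^\pm\|_F+e^\pm)$, for $\kappa u_s<1$ we have $e^\pm\le\kappa u_s\|R^\pm\|_F/(1-\kappa u_s)$. So (4.2) holds with $\zeta=0$ and $\phi=\sqrt2\,\kappa u_s/(1-\kappa u_s)$. If $\kappa u_s\le1/7$, then $c_0\phi\le(4+\sqrt2)/6<0.91$.

For comparison, return to (2.1) with $X_i=xx^T$. There $R^\pm=\frac b2(x\mp y)(x\mp y)^T$. Let $X^+$ be the exact solution of its equation, and take $X^-=X^++yy^T$. Then $\Delta_i=-yy^T$, so the clipped iteration does not move. Moreover, $e^-=2d$, $\|\mathcal L\|_F=2\beta$, and
$$
\|X^-\|_F\ge f_2^TX^+f_2=\frac{f_2^TR^+f_2}{2\alpha}\ge\frac b{4\alpha}.
$$
Hence (4.3) holds with $u_s=4d/(\kappa b)=8/(\sqrt\kappa\,(\kappa-1))$.

**Corollary 4.2.** *Let $A$ be symmetric negative definite with $\kappa>1$. Consider Cholesky-type IR without truncation, in which the inner solves satisfy (4.3) and all other operations are exact.*

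1. *With the update (4.1) and $\kappa u_s\le1/7$, each step multiplies the Frobenius residual by at most $0.91$.*
2. *With clipping and $u_s\ge8/(\sqrt\kappa\,(\kappa-1))$, there are a rank-one $W$, a PSD iterate different from $X_\star$, and admissible inner solves for which the iteration is stationary.*

In this worst-case model, clipping therefore needs $u_s=O(\kappa^{-3/2})$, while the new update needs only $u_s=O(\kappa^{-1})$.

## 5 Conclusions

For sectorial Lyapunov equations, an indefinite approximation can be replaced by a PSD one on the same subspace, with a residual that is larger by a factor depending only on the angle. In the Frobenius norm the replacement comes from one small block triangular Lyapunov equation. In the spectral norm it is a shift of the core. Neither clipping nor a condition of the form (3.1) gives a uniform Frobenius bound, even for symmetric $A$. Within IR, the new update removes the need to control the negative part of the iterates.

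Two gaps remain in the Frobenius norm. The best constant for symmetric $A$ lies between $\sqrt3$ and $1+2\sqrt2$, and the growth in the angle lies between the orders $\sqrt{\sec\omega}$ and $\sec\omega$. We have not analyzed rounding errors within Fragment 2.1, and we report no numerical experiments.
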